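# Minimax smoothness estimation of nonstationary Gaussian random fields from arbitrarily spaced data along a curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian random field on $\mathbb R^d$, with unknown and spatially varying mean, variance and geometric anisotropy, is observed without noise at $n$ sites on a curve. Its smoothness $\nu$ lies in a known interval $[\nu_-,\nu_+]$. If the tangent of the curve is Hölder continuous of order $\alpha\ge1/2$, we estimate $\nu$ with error $O(n^{-1/2})$ from every set of $n$ distinct sites. If $d\ge2$ and $\nu_-<1/2\le\nu_+$, neither this rate nor the threshold $\alpha=1/2$ can be improved. In that setting, the minimax risk for the worst design is $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$ when $0<\alpha<1/2$ and $\nu_+\le3/4$. It has order $(\log n)^{-2}$ on $C^1$ curves, and for unrestricted sites in a ball, when $\nu_+<1$. The lower bounds already hold for stationary anisotropic Matérn fields.

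**MSC2020 subject classifications:** Primary 62M30; secondary 62C20.

**Keywords and phrases:** Anisotropy, curved line transect sampling, fixed-domain asymptotics, minimax rate, power variation, smoothness estimation.

## 1. Introduction

Let $X(x)$, $x\in\mathbb R^d$, be a Gaussian random field. Write $|x|$ for the Euclidean norm and $|x|_Q^2=x\cdot Qx$. Put $G_\nu(s)=s^{2\nu}$ for noninteger $\nu>0$ and $G_\nu(s)=s^{2\nu}\log s$ for integer $\nu$, with $G_\nu(0)=0$. Wen, Sun and Loh [18] study covariance functions
$$K(x,y)=\rho_0(x,y)+\beta(x,y)\,G_\nu\big(|x-y|_{A_0(x,y)}\big),\tag{1}$$
where $\beta\ne0$, $A_0$ is positive definite and $\rho_0$ is smoother than the second term. The nonstationary Matérn covariance of [15] is an example. The parameter of interest is the smoothness $\nu$. The mean and the functions $\rho_0,\beta,A_0$ are unknown.

In curved line transect sampling, one realization of $X$ is observed at $n$ sites on a curve. For curves with at least $2\nu+6$ derivatives, [18] estimates $\nu$ with error $O(n^{-1/3})$ from stratified sites and $O(n^{-1/3}\log^{2/3}n)$ from independent sites. The rate $n^{-1/2}$ is reached there only when the sites are a smooth image of a regular grid, and no lower bounds are given.

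This article asks what the spacing and the curve must satisfy for $\nu$ to be estimable at rate $n^{-1/2}$. Suppose that $\nu\in[\nu_-,\nu_+]$ and that the tangent is Hölder of order $\alpha$. For $d\ge2$ and $\nu_-<1/2\le\nu_+$, Theorem 4 gives the following minimax risks for the worst set of $n$ sites. The lower bounds hold without the restrictions in the last column.

| Sites | Order of the risk | Upper bound proved for |
|---|---|---|
| on a curve, $1/2\le\alpha\le1$ | $n^{-1/2}$ | every $\nu_+$ |
| on a curve, $0<\alpha<1/2$ | $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$ | $\nu_+\le3/4$ |
| on a $C^1$ curve, or anywhere in a ball | $(\log n)^{-2}$ | $\nu_+<1$ |

Thus no condition on the spacing is needed on a curve of class $C^{3/2}$, however smooth the field is. In particular, the rates of [18] for stratified and independent sites improve to $n^{-1/2}$.

Below $C^{3/2}$ there is an obstruction. If pairs of sites at different distances point in slightly different directions, a change of anisotropy can imitate a change of smoothness. For unrestricted sites, even the stationary anisotropic Matérn model therefore admits no polynomial rate that is uniform over designs.

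Increment-based estimators for equally spaced data go back to [4, 8, 9]. Irregular designs are treated in [2, 12, 13], under conditions on the spacing. For likelihood methods, Korte-Stapff, Karvonen and Moulines [10] prove consistency for Whittle–Matérn fields at quasi-uniform sites, and suggest that uniformity should not be necessary. Simas and Wallin [16] obtain local asymptotic normality for stationary fields on grids. Castruccio [3] proves efficiency for stationary, possibly anisotropic, fields. His results for unknown smoothness assume that the design fills a domain without large gaps and that the parameters are not asymptotically confounded. In the present problem, the extent of such confounding determines the rate.

Section 2 defines the classes of fields and curves. Sections 3 and 4 construct two estimators. Section 5 constructs the unfavourable designs, and Section 6 gives the minimax rates. The proofs are in Appendices A to E.

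## 2. Some preliminaries

Let $D=\{x:|x|\le2\}$. For $s>0$, $C^s$ is the Hölder space of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$, with its usual norm.

To obtain bounds that are uniform as $\nu$ crosses an integer, we replace $G_\nu$ by
$$g_\nu(s)=\int_1^\infty e^{-\tau s^2}\tau^{-\nu-1}d\tau=b_\nu G_\nu(s)+(\text{an entire function of }s^2).\tag{2}$$
This is the series expansion of the generalized exponential integral. Here $b_\nu=\Gamma(-\nu)$ for noninteger $\nu$ and $b_\nu=2(-1)^{\nu+1}/\nu!$ for integer $\nu$.

Fix $0<\nu_-<\nu_+<\infty$ and $L\ge1$. Let $\mathcal F$ be the class of Gaussian fields on $D$ that satisfy Condition 1.

**Condition 1.** For some $\nu\in[\nu_-,\nu_+]$, the field has mean $m$ and covariance
$$K(x,y)=g_\nu(|x-y|_{A(y)})+\rho(x,y),$$
with the following properties.

(i) $A(y)$ is symmetric with eigenvalues in $[1/L,L]$. The map $A$ is continuously differentiable and $L$-Lipschitz.

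(ii) $\|m\|_{C^{\nu+1}(D)}\le L$ and $\|\rho\|_{C^{2\nu+1/2}(D^2)}\le L$.

(iii) Off the diagonal, the partial derivatives of $\rho$ of order $j\le N=\lceil2\nu\rceil+2$ are continuous and bounded by $L(1+|x-y|^{2\nu-j})$. □

**Proposition 1.** *A field with covariance (1) and $\nu\in[\nu_-,\nu_+]$ that satisfies the regularity conditions of [18], recalled in Appendix A, belongs to $\mathcal F$ for all large $L$.*

**Condition 2.** For a given $\alpha\in[0,1]$, $\gamma$ is a continuously differentiable curve of length at most 1, parametrized by arc length, with $\gamma(0)=0$ and
$$|\dot\gamma(s)-\dot\gamma(t)|\le|s-t|^\alpha,\qquad s\ne t.\qquad\square$$

Condition 2 gives $\dot\gamma(s)\cdot\dot\gamma(t)\ge1/2$, and hence
$$|\gamma(s)-\gamma(t)|\ge|s-t|/2.\tag{3}$$
The constants in Condition 2 are only a normalization. A curve of finite length with $\alpha$-Hölder tangent, $\alpha>0$, splits into finitely many arcs that satisfy it after translation and dilation.

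Sites are always distinct and known. Positive constants $c,C$ and the constants in $O(\cdot)$ depend at most on $d,\nu_-,\nu_+,L,\alpha$. They never depend on the sites.

## 3. Curves with a Hölder tangent

### 3.1. Higher-order filters

A *filter of order $j$* is a compactly supported finite signed measure $\mu$ on $\mathbb R^d$ that annihilates all polynomials of degree less than $j$. Write $\mu(X)=\int X\,d\mu$. For $0<u<j$ and positive definite $Q$, let
$$\begin{aligned}V_{u,Q}(\mu)&=b_u\iint G_u(|x-y|_Q)\,\mu(dx)\mu(dy)\\&=\int_0^\infty\Big\{\iint e^{-\tau|x-y|_Q^2}\mu(dx)\mu(dy)\Big\}\tau^{-u-1}d\tau\\&=\frac{4^u\,\Gamma(u+d/2)}{\pi^{d/2}\sqrt{\det Q}}\int|\hat\mu(\xi)|^2\,|\xi|_{Q^{-1}}^{-2u-d}d\xi.\end{aligned}\tag{4}$$
These identities are classical [14]. The second equality follows from (2) by integrating over $\tau>\varepsilon$ and letting $\varepsilon\to0$. The third follows from the Fourier transform of the Gaussian. Put $V_u=V_{u,I}$. The last line shows that $V_{u,Q}\asymp V_u$ when $Q$ and $Q^{-1}$ are bounded.

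Unless stated otherwise, filters have order $\ell=\lceil2\nu_+\rceil+2$. By counting linear constraints, any $k=\binom{\ell-1+d}{d}+1$ points support a nonzero filter.

Call $x_1,x_2,\ldots$ *lacunary about $z$* if the distances $r_l=|x_l-z|$ satisfy $0<r_{l+1}\le r_l/2$.

**Lemma 1.** *For each $k_*$ there is $M=M(d,k_*)$ such that any $M$ points in $\mathbb R^d$ include a point $z$ and $k_*$ points that are lacunary about $z$.*

**Lemma 2.** *Let $\mu\ne0$ be a filter on points $x_1,\ldots,x_k$ that are lacunary about $z$, and let $u\in[\nu_-,\nu_+]$.*

*(a) There is $C_0=C_0(d,\nu_-,\nu_+)$ such that*
$$2\log r_k-C_0\le\frac{\partial}{\partial u}\log V_u(\mu)\le2\log r_1+C_0.$$

*(b) Let $0<\alpha\le1$ and $r_1\le c$. Suppose that, for a unit vector $e$, each $x_l$ is within $4r_l^{1+\alpha}$ of the line $z+\mathbb Re$. Then, for $Q$ with eigenvalues in $[1/L,L]$,*
$$\log V_{u,Q}(\mu)=\log V_u(\mu)+2u\log|e|_Q+O(r_1^\alpha).$$

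The ratios $r_l/r_{l+1}$ may be arbitrarily large, so it matters that the errors in Lemma 2(b) and in the next lemma are relative errors.

**Lemma 3.** *Let $X\in\mathcal F$.*

*(a) Let $\mu\ne0$ be a filter on at most $k$ points within distance $r\le c$ of $z$, where $|z|\le1$. Then*
$$\operatorname{Var}\mu(X)=V_{\nu,A(z)}(\mu)\{1+O(r^{1/2})\},\qquad|\mathbb E\mu(X)|\le Cr\{\operatorname{Var}\mu(X)\}^{1/2}.$$

*(b) Let $\mu_1,\ldots,\mu_B$ be nonzero filters, each on at most $k$ points, carried by disjoint arcs of length at most $c$ of a curve satisfying Condition 2. Then*
$$\sum_{i,i'}|\operatorname{Corr}\{\mu_i(X),\mu_{i'}(X)\}|\le CB.$$

### 3.2. Estimating the smoothness parameter $\nu$

As in [8, 12, 18], the estimator compares filters at two scales. The comparison is made locally, before averaging, in the spirit of the increment ratios of [1].

Choose $k_*\ge2k$ with $2(k_*-2k+1)\log2\ge2C_0+1$, and take $M$ from Lemma 1. For $n\ge M$, divide the sites, in their order along the curve, into $\lfloor n/M\rfloor$ blocks of $M$ consecutive sites, discarding any remainder. Keep the $B=\lceil\lfloor n/M\rfloor/2\rceil$ blocks of smallest diameter, and let $h_n$ be the largest diameter among them. At least $B$ of the original blocks have diameter at least $h_n$, so $h_n\le1/B\le C/n$.

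In the $i$th retained block, choose a site $z_i$ and $k_*$ sites lacunary about it. Let $\mu_{i,1}$ be a nonzero filter on the first $k$ of these and $\mu_{i,2}$ a nonzero filter on the last $k$. Define
$$W=\frac1B\sum_{i=1}^B\log\frac{\mu_{i,1}(X)^2}{\mu_{i,2}(X)^2},\qquad\Psi(u)=\frac1B\sum_{i=1}^B\log\frac{V_u(\mu_{i,1})}{V_u(\mu_{i,2})}.$$
By Lemma 2(a), $\Psi'\ge1$ on $[\nu_-,\nu_+]$. Let $\hat\nu_n$ minimize $|W-\Psi(u)|$ over this interval. Its computation uses the sites and their order, but not the curve itself, $\alpha$ or $L$.

**Theorem 1.** *Let $d\ge1$ and $0<\alpha\le1$. For every set of $n\ge M$ sites on a curve satisfying Condition 2,*
$$\sup_{X\in\mathcal F}\{\mathbb E(\hat\nu_n-\nu)^2\}^{1/2}\le C(n^{-1/2}+h_n^\alpha).$$
*In particular, the bound is $O(n^{-1/2})$ when $\alpha\ge1/2$.*

**Corollary 1.** *Let $X$ satisfy (1) and the regularity conditions of [18]. Let the sites be deterministic or independent of $X$, and lie on a fixed known curve of finite length with $1/2$-Hölder tangent. Given an interval $[\nu_-,\nu_+]$ containing $\nu$, there is an estimator with root mean squared error $O(n^{-1/2})$. Without any known bounds on $\nu$, there is an estimator with error $O_P(n^{-1/2})$. The constants here depend on the field and the curve.*

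If every $A(y)$ is a multiple of the identity, the formula in Lemma 2(b) is exact for any configuration and any $e$. The proof of Theorem 1 then gives $O(n^{-1/2})$ even for $\alpha=0$. The slower rates below are therefore due to anisotropy, and not to nonstationarity.

## 4. Rough curves and scattered sites

This section assumes $\nu_+<1$. When nearby sites are not almost collinear, the anisotropy has to be removed in another way.

For nearby $x,y$, the moment $\mathbb E|X(x)-X(y)|^{2/u}$ is approximately proportional to $|x-y|_A^{2\nu/u}$. At $u=\nu$ this is a quadratic polynomial, whatever $A$ is, so a second-order filter applied in both arguments annihilates it. By (4), the filtered moment changes sign at $u=\nu$. We therefore use a power variation and solve for the power. Power variations with a fixed power are reviewed in [7]. A related geometric fact is that a metric raised to a power less than one embeds isometrically in $\mathbb R^d$ only for sets of bounded cardinality [11].

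Suppose that the sites lie in the unit ball, at mutual distances at least $q$, where $0<q\le1/2$. Put $d_*=1$ if they lie on a curve satisfying Condition 2 with $\alpha=0$, and $d_*=d$ otherwise. Let
$$\kappa=\min(1/2,\,2-2\nu_+),\qquad J=\Big\lceil\{\log_2(2\sqrt d/q)\}^{1/2}\Big\rceil,\qquad\Delta=2^J.$$
For $0\le j\le J$, partition $\mathbb R^d$ into half-open lattice cubes of side $\Delta^{-j}$. Call a cube of side $r$ *rich* if it contains $d+2$ sites at mutual distances at least $r/\Delta$. Choose the side $r=\Delta^{-j}$, $j<J$, with the most rich cubes, and let $B$ now denote their number.

In the $i$th rich cube, choose such sites $x_{i1},\ldots,x_{i,d+2}$ and weights with
$$\sum_a\lambda_{ia}=0,\qquad\sum_a\lambda_{ia}x_{ia}=0,\qquad\sum_a\lambda_{ia}^2=1.$$
Define
$$S(u)=\frac1B\sum_{i=1}^B\sum_{a,b}\lambda_{ia}\lambda_{ib}\,|X(x_{ia})-X(x_{ib})|^{2/u}.$$
Let $\eta=\Delta^4B^{-\kappa/d_*}$, and let $\tilde\nu_n$ be the largest $u\in\eta\mathbb Z\cap[\nu_-/2,1]$ with $S(u)>0$. Put $\tilde\nu_n=\nu_-$ if $B=0$ or there is no such $u$.

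**Theorem 2.** *If $\nu_+<1$, then for every set of $n$ sites as above,*
$$\sup_{X\in\mathcal F}\mathbb E|\tilde\nu_n-\nu|\le Cn^{-\kappa/d_*}\exp\{C\sqrt{\log(1/q)}\}.$$

## 5. A least favourable design

Let $d\ge2$ and $n\ge2$. In this section, $J\ge0$ is any integer with $2^J\le n$. For a small constant $c_1>0$, put
$$\delta=\frac{c_1}{(J+1)^2}\Big(\frac{2^J}n\Big)^{1/2},\qquad h=\frac{2^J}{8n},\qquad\epsilon=4^{-J-1},\qquad r_j=h\epsilon^j\quad(0\le j\le J).$$
Define $\vartheta_j\in[0,\pi/4)$ and $v_j\in\mathbb R^d$ by
$$1-\tfrac12\sin2\vartheta_j=\epsilon^{2j\delta},\qquad v_j=r_j(\cos\vartheta_j,\sin\vartheta_j,0,\ldots,0).$$
The *level* $j(i)$ of a positive integer $i$ is the least $j\ge0$ such that $2^{J-j}$ divides $i$. The design is
$$x_1=0,\qquad x_{i+1}=x_i+v_{j(i)},\quad1\le i<n.\tag{5}$$

Let $\nu_0=1/2$, $Q_0=I$ and $\nu_1=1/(2+2\delta)$. Define $Q_1$ by $|x|_{Q_1}^2=h^{2\delta}(|x|^2-x^{(1)}x^{(2)})$, where superscripts denote coordinates. The angles were chosen so that $|v_j|_{Q_1}^2=r_j^{2+2\delta}$. Hence
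$$|v_j|_{Q_0}^{2\nu_0}=|v_j|_{Q_1}^{2\nu_1}=r_j,\qquad0\le j\le J.\tag{6}$$
Two power variograms of different smoothness thus agree on every step of the design.

**Theorem 3.** *Suppose that $d\ge2$, $\nu_-<1/2\le\nu_+$ and $L\ge L_0(d)$, and let $c_1=c_1(d,\nu_-)$ be small enough.*

*(a) The class $\mathcal F$ contains two centred stationary Matérn fields with the same variance, smoothness $\nu_0$ and $\nu_1$, and anisotropy matrices proportional to $Q_0$ and $Q_1$, whose laws at the sites (5) are within total variation distance $1/4$.*

*(b) The sites (5) lie on a curve satisfying Condition 2 if $J=0$, or if*
$$(2^J/n)^{1/2}\le(4^{J(J+1)}n)^{-\alpha}.\tag{7}$$

## 6. Minimax rates

Define
$$R_n(\alpha)=\sup_{x_1,\ldots,x_n}\ \inf_T\ \sup_{X\in\mathcal F}\mathbb E|T-\nu|.$$
The first supremum is over all sets of $n$ sites on curves satisfying Condition 2. The infimum is over all estimators based on the observations at those sites. Let $R_n^*$ be the same quantity for arbitrary sites in the unit ball.

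**Theorem 4.** *Suppose that $d\ge2$, $\nu_-<1/2\le\nu_+$ and $L\ge L_0(d)$. The following hold for all large $n$.*

*(a) If $1/2\le\alpha\le1$, then $cn^{-1/2}\le R_n(\alpha)\le Cn^{-1/2}$.*

*(b) If $0<\alpha<1/2$, then $R_n(\alpha)\ge n^{-1/2}e^{c\sqrt{\log n}}$. If also $\nu_+\le3/4$, then $R_n(\alpha)\le n^{-1/2}e^{C\sqrt{\log n}}$.*

*(c) $R_n^*\ge R_n(0)\ge c(\log n)^{-2}$. If $\nu_+<1$, then $R_n^*\le C(\log n)^{-2}$.*

*In particular, for every $\nu_+\ge1/2$, $R_n(\alpha)=O(n^{-1/2})$ if and only if $\alpha\ge1/2$.*

The exact orders in (b) and (c) for larger $\nu_+$ are not determined here. The lower bounds use $\nu$ near $1/2$ and curves that depend on $n$, and they say nothing about fields known to be differentiable. The estimators are designed to establish rates, and no attempt has been made to keep constants such as $M$ small.

## Appendix A: Proof of Proposition 1

Conditions 1 and 2 of [18] require $m,\beta,A_0$ to have $N_0\ge2\nu+6$ continuous derivatives, and $\rho_0$ to have $\lceil2\nu\rceil+1$. They also bound the off-diagonal derivatives of $\rho_0$ of order $j\le N_0$ on compact sets. The bounds are at most $O(1)$, $O(1+|\log|x-y||)$ and $O(|x-y|^{2\nu+2-j})$ for $j$ below, equal to and above $2\nu+2$, respectively. Hence $m$ and $\rho_0$ satisfy (ii) and (iii) of Condition 1 for large $L$. In this appendix, constants may depend on the field.

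Let $H(x,y,v)=\beta(x,y)G_\nu(|v|_{A_0(x,y)})$ and
$$\rho_1(x,y)=H(x,y,x-y)-H(y,y,x-y)=\int_0^1(x-y)\cdot\nabla_1H(y+t(x-y),y,x-y)\,dt.$$
Up to a logarithm, differentiating $H$ in its first two arguments preserves its order in $|v|$, and each derivative in $v$ lowers that order by one. So the derivatives of $\rho_1$ of order $j\le N$ are $O(|x-y|^{2\nu+1/2-j})$. This gives (iii) for $\rho_1$. It also gives (ii): compare derivatives at two points by the mean value theorem if their distance is small relative to their distance from the diagonal, and by the size bound otherwise.

Fix a nonzero finitely supported filter $\mu$, dilate it by a factor $s$ and translate it to $y$. The filtered field has variance
$$b_\nu^{-1}\beta(y,y)\,s^{2\nu}V_{\nu,A_0(y,y)}(\mu)+O(s^{2\nu+1/2}),\qquad s\to0.$$
Since $\beta\ne0$, it follows that $\beta(y,y)/b_\nu>0$. Set $A(y)=\{\beta(y,y)/b_\nu\}^{1/\nu}A_0(y,y)$, which satisfies (i). By (2), the difference $H(y,y,x-y)-g_\nu(|x-y|_{A(y)})$ has $N_0$ continuous derivatives. Take $\rho$ to be the sum of this difference, $\rho_0$ and $\rho_1$. □

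## Appendix B: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

A set of diameter $t$ in $\mathbb R^d$ splits into at most $C_d$ sets of diameter at most $t/4$. Start with $M=2C_d^{k_*}$ points and repeatedly keep the most populous part. This gives sets $S_1\supset\cdots\supset S_{k_*}$, each with at least two points, whose diameters satisfy $t_{l+1}\le t_l/4$. Take $z\in S_{k_*}$ and let $x_l$ be a point of $S_l$ farthest from $z$. Then $t_l/2\le r_l\le t_l$, so $r_{l+1}\le r_l/2$. □

### Proof of Lemma 2

Take $z=0$ and write $\mu=\sum_l\mu_l\delta_{x_l}$. Fix a smooth radial function $\psi$, supported in the unit ball, with $\|\psi\|_2=1$. The map $\Phi(v)=\psi(\cdot-v)$ from $\mathbb R^d$ to $L^2$ has bounded derivatives of every order. By Plancherel's theorem and (4),
$$V_u(\mu)=\tilde c_u\int_0^\infty\mathcal E(s)s^{2u-1}ds,\qquad\mathcal E(s)=\Big\|\sum_l\mu_l\Phi(x_l/s)\Big\|_2^2,\tag{8}$$
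where $\tilde c_u$ is positive and smooth in $u>0$. Formula (8) holds for every finitely supported filter of order greater than $u$.

The point $x_l$ is at distance at least $r_l/2$ from the others. If $r_l>4s$, its term in $\mathcal E(s)$ has support disjoint from the other terms and contributes exactly $\mu_l^2$. Consequently
$$V_u(\mu)\ge cU,\qquad U=\sum_l\mu_l^2r_l^{2u}.\tag{9}$$

(a) Let $\pi$ be the probability measure proportional to $\mathcal E(s)s^{2u-1}ds$. Then
$$\partial_u\log V_u(\mu)=2\int\log s\,\pi(ds)+O(1).$$
On $(0,r_k/4)$ the function $\mathcal E$ is constant, so $\int\log_+\{r_k/(4s)\}\,\pi(ds)\le1/(2u)$. For $s\ge r_1$, Taylor's theorem and $\ell\ge u+1$ give
$$\mathcal E(s)\le C\Big\{\sum_l|\mu_l|(r_l/s)^\ell\Big\}^2\le CUs^{-2u}(r_1/s)^2.$$
With (9), this yields $\int\log_+(s/r_1)\,\pi(ds)\le C$. Part (a) follows.

(b) Let $y_l=Q^{1/2}x_l$ and $\bar y_l=(e\cdot x_l)Q^{1/2}e$. Then
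$$|y_l|+|\bar y_l|\le Cr_l,\qquad|y_l-\bar y_l|\le Cr_l^{1+\alpha}.$$
Linear images of filters are filters, so the weights $\mu_l$ define a filter on each of these two configurations. Let $\mathcal E_1,\mathcal E_2$ be the corresponding functions in (8).

Since $r_1\le c$, in each configuration the $l$th point is at distance at least $cr_l$ from the others. Choose $C_1\ge1$ large. Call $l$ *outer* if $r_l>C_1s$, and *inner* otherwise. An outer index contributes exactly $\mu_l^2$ to both $\mathcal E_1(s)$ and $\mathcal E_2(s)$. Therefore
$$|\mathcal E_1(s)^{1/2}-\mathcal E_2(s)^{1/2}|\le\Big\|\sum_{l\text{ inner}}\mu_l\{\Phi(y_l/s)-\Phi(\bar y_l/s)\}\Big\|_2.$$
We claim that the right side is at most
$$Cr_1^\alpha\sum_l|\mu_l|(r_l/s)^u\min(r_l/s,\,s/r_l)^{\alpha/2}.\tag{10}$$

Expand $\Phi$ at 0 to degree $\ell-1$. The remainder has derivative $O(|v|^{\ell-1})$, so for an inner index it contributes at most $C|\mu_l|r_l^\alpha(r_l/s)^\ell$. This is within (10).

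The terms of degree zero cancel. For $1\le j<\ell$, the term of degree $j$ and index $l$ has norm at most $C|\mu_l|r_l^\alpha(r_l/s)^j$. By the filter property, these terms sum to zero over all $l$. If $s\ge r_1/C_1$, all indices are inner and nothing remains. If $s<r_1/C_1$, there are two cases.

*Case 1: $j\ge u-\alpha/2$.* For inner $l$,
$$r_l^\alpha(r_l/s)^j=s^\alpha(r_l/s)^{j+\alpha}\le Cr_1^\alpha(r_l/s)^{u+\alpha/2}.$$

*Case 2: $j<u-\alpha/2$.* Replace the inner sum by minus the outer sum. For outer $l$,
$$r_l^\alpha(r_l/s)^j\le r_1^\alpha(r_l/s)^{u-\alpha/2}.$$

This proves the claim. The norm of (10) in $L^2(s^{2u-1}ds)$ is at most $Cr_1^\alpha U^{1/2}$. Let $\bar\mu=\sum_l\mu_l\delta_{(e\cdot x_l)e}$. Since $\bar\mu$ is carried by a line, $V_{u,Q}(\bar\mu)=|e|_Q^{2u}V_u(\bar\mu)$. Minkowski's inequality and (9) now give
$$\big|V_{u,Q}(\mu)^{1/2}-|e|_Q^uV_u(\bar\mu)^{1/2}\big|\le Cr_1^\alpha V_{u,Q}(\mu)^{1/2}.$$
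Apply this for $Q$ and for $I$, and eliminate $V_u(\bar\mu)$. □

## Appendix C: Proofs of Lemma 3, Theorem 1 and Corollary 1

### Proof of Lemma 3

We split each filter into pieces that live at a single scale, as in the atomic decomposition of [5].

*Step 1: one piece.* Let $a$ be a filter supported in a ball of radius $s\le1$ about $x$, contained in $D$. Let $\|a\|_1$ be its total variation. For $y\in D$ and $Q$ with eigenvalues in $[1/L,L]$, put
$$Ka(y)=\int K(v,y)\,a(dv),\qquad T_Qa(y)=\int_0^\infty\Big\{\int e^{-\tau|v-y|_Q^2}a(dv)\Big\}\tau^{-\nu-1}d\tau.$$
By Taylor's theorem, the inner integral and its derivatives in $Q$ are bounded by
$$C\|a\|_1\min\{1,(s^2\tau)^{\ell/2}\}\exp\{-c\tau(|x-y|-s)_+^2\}.$$
Since $\ell\ge2\nu+2$, the integral of this bound against $\tau^{-\nu-1}d\tau$ is at most $C\|a\|_1s^{2\nu}(1+|x-y|/s)^{-2}$. The part $\tau<1$ contributes at most $C\|a\|_1s^\ell$.

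By Condition 1(ii), $|\int\rho(v,y)\,a(dv)|\le C\|a\|_1s^{2\nu+1/2}$. If $|x-y|>2s$, Condition 1(iii) bounds the same quantity by $C\|a\|_1s^N|x-y|^{2\nu-N}$. Together with the Lipschitz property of $A$, these estimates give, for $y,z\in D$,
$$|Ka(y)|\le C\|a\|_1s^{2\nu}(1+|x-y|/s)^{-2},\tag{11}$$
$$|Ka(y)-T_{A(z)}a(y)|\le C\|a\|_1s^{2\nu}(s^{1/2}+|y-z|).\tag{12}$$

*Step 2: decomposition.* Let $\mu,r,z$ be as in (a). Fix a smooth $\phi$, supported in the unit ball, with $\int\phi P=P(0)$ for all polynomials $P$ of degree less than $\ell$. Put $\phi_j=2^{jd}\phi(2^j\cdot)$, and define $j_0$ by $2^{-j_0-1}<r\le2^{-j_0}$.

The single *atom* of level $j_0$ is $\mu*\phi_{j_0}$. For $j>j_0$, take the union of the balls of radius $2^{1-j}$ about the support points of $\mu$. The atoms of level $j$ are the restrictions of $\mu*(\phi_j-\phi_{j-1})$ to the components of this union. Zero atoms are discarded.

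There are at most $k$ atoms per level. Each atom $a$ of level $j$ is a filter, supported within $4k2^{-j}$ of a support point $x_a$ of $\mu$. The atoms of levels at most $j$ sum to $\mu*\phi_j$.

Put $w_a=2^{-j\nu}\|a\|_1$. The Cauchy–Schwarz inequality gives $\|a\|_1^2\le C2^{-jd}\|a\|_2^2$. By Plancherel's theorem and (4),
$$\sum_aw_a^2\le C\int|\hat\mu(\xi)|^2\sum_{j\in\mathbb Z}2^{-j(2\nu+d)}|\hat\phi(2^{-j}\xi)|^2d\xi\le CV_\nu(\mu).\tag{13}$$

*Step 3: part (a).* The form $\int(Ka-T_{A(z)}a)\,db$ is symmetric in $a$ and $b$. For atoms of levels $j,j'$, apply (12) to the finer one. This bounds the form by $Cr^{1/2}w_aw_b2^{-\nu|j-j'|}$.

Sum over all pairs of atoms up to level $j$, use (13), and let $j\to\infty$. The limit is justified by continuity of $K$ and by dominated convergence in the last line of (4). The result is
$$|\operatorname{Var}\mu(X)-V_{\nu,A(z)}(\mu)|\le Cr^{1/2}V_\nu(\mu).$$
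Likewise, $|a(m)|\le C2^{-j}w_a$ gives $|\mu(m)|\le CrV_\nu(\mu)^{1/2}$. This proves (a).

*Step 4: part (b).* Normalize so that $V_\nu(\mu_i)=1$. Decompose each $\mu_i$, taking $r$ to be the length of its own arc and $z$ on that arc. Atoms of level $j$ then come only from arcs of length greater than $2^{-j-1}$. By (3), a ball of radius $t2^{-j}$, $t\ge1$, meets at most $8t+2$ such arcs. Hence
$$\sum_{a\text{ of level }j}(1+2^j|x_a-y|)^{-2}\le C\qquad\text{for all }y.\tag{14}$$

Let $\Lambda_{ab}=|\int Ka\,db|/(w_aw_b)$. For $a,b$ of levels $j\ge j'$, (11) gives
$$\Lambda_{ab}\le C2^{-\nu(j-j')}\int(1+2^j|x_a-y|)^{-2}\frac{|b|(dy)}{\|b\|_1}\le C2^{-\nu(j-j')}(1+2^{j'}|x_a-x_b|)^{-2}.$$
Sum the first bound over $a$ of level $j$, and the second over $b$ of level $j'$. By (14), each sum is at most $C2^{-\nu(j-j')}$. So the symmetric matrix $\Lambda$ has bounded row sums, and
$$\sum_{i,i'}|\operatorname{Cov}\{\mu_i(X),\mu_{i'}(X)\}|\le\sum_{a,b}\Lambda_{ab}w_aw_b\le C\sum_aw_a^2\le CB.$$
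By (a), the variances are bounded below. This proves (b). □

### Proof of Theorem 1

We may assume that $n$ is large, since $|\hat\nu_n-\nu|\le\nu_+$. By (3), the retained blocks lie on disjoint arcs of length at most $2h_n$.

Let $z_i=\gamma(t_i)$ and $e_i=\dot\gamma(t_i)$. Condition 2 and (3) give
$$|\gamma(t)-z_i-(t-t_i)e_i|\le|t-t_i|^{1+\alpha}\le4|\gamma(t)-z_i|^{1+\alpha}.$$
So Lemma 2(b) applies to both filters of block $i$, with the same vector $e_i$.

For standard normal $Z$ and $|b|\le1$, the variable $\log(Z+b)^2$ has bounded variance and mean $\mathbb E\log Z^2+O(|b|)$. Lemmas 2(b) and 3(a) thus give, for $\theta=1,2$,
$$\mathbb E\log\mu_{i,\theta}(X)^2=\log V_\nu(\mu_{i,\theta})+2\nu\log|e_i|_{A(z_i)}+\mathbb E\log Z^2+O(h_n^{1/2}+h_n^\alpha).$$
The second and third terms do not depend on $\theta$. Hence $|\mathbb EW-\Psi(\nu)|\le C(n^{-1/2}+h_n^\alpha)$.

Gebelein's inequality [6] states that $|\operatorname{Corr}\{f(Y),g(Y')\}|\le|\operatorname{Corr}(Y,Y')|$ for jointly normal $Y,Y'$ and square integrable $f(Y),g(Y')$. With Lemma 3(b), applied for each $\theta$, it gives $\operatorname{Var}W\le C/B$.

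Finally, $\Psi(\hat\nu_n)$ is the projection of $W$ onto an interval containing $\Psi(\nu)$, and $\Psi'\ge1$. Therefore $|\hat\nu_n-\nu|\le|W-\Psi(\nu)|$. □

### Proof of Corollary 1

Condition on the sites. Split the curve into finitely many arcs as in Section 2 and use the arc with the most sites. Proposition 1 and Theorem 1, applied after translation and dilation, give the first assertion.

For $j\ge2$, let $\hat\nu^{(j)}$ be the estimator for the interval $[1/j,j]$, set to 1 if there are too few sites. Let $C_jn^{-1/2}$ be its risk bound when $L=j$. Choose $j_n\to\infty$ so slowly that $C_{j_n}\le n^{1/4}$ for large $n$. Then $\hat\nu^{(j_n)}$ is consistent.

Let $\hat\jmath$ be the least $j\ge2$ with $\hat\nu^{(j_n)}\in[2/j,j/2]$. With probability tending to one, $\hat\jmath$ lies in a fixed finite set of integers $j$ for which $\nu\in[1/j,j]$. Hence $\hat\nu^{(\hat\jmath)}-\nu=O_P(n^{-1/2})$. □

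## Appendix D: Proof of Theorem 2

*Step 1: there are many rich cubes.* Let $n_j$ be the number of occupied cubes of side $\Delta^{-j}$. Then $n_0\le3^d$ and $n_J=n$.

Sort the $\Delta^d$ subcubes of a cube into $2^d$ classes by the parities of their coordinates. Distinct subcubes in one class are at least one side length apart. So a cube that is not rich has at most $k_0=2^d(d+1)$ occupied subcubes. Thus $n_{j+1}\le k_0n_j+\Delta^dB$, and
$$n\le k_0^J(3^d+J\Delta^dB).$$
Note that $\Delta\le\exp\{C\sqrt{\log(1/q)}\}$. If $n\le2\cdot3^dk_0^J$, the asserted bound is trivial for large $C$. Otherwise
$$B\ge n\Delta^{-C}.\tag{15}$$

A ball of radius $tr$, $t\ge1$, meets at most $Ct^{d_*}$ occupied cubes of side $r$. For sites on a curve this follows from (3). In particular, $r\le CB^{-1/d_*}$. Also, $n\le Cq^{-d}$ gives $\log(2n)\le C\Delta$.

*Step 2: increments.* By (2) and Condition 1,
$$\operatorname{Var}\{X(x)-X(y)\}=2|\Gamma(-\nu)|\,|x-y|_{A(y)}^{2\nu}+O(|x-y|^{2\nu+\kappa}).\tag{16}$$
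Here we used that $\rho(x,x)+\rho(y,y)-\rho(x,y)-\rho(y,x)$ vanishes for affine $\rho$. Condition 1 also gives $|\nabla_x\nabla_yK(x,y)|\le C|x-y|^{2\nu-2}$.

Put
$$Z_{iab}=r^{-\nu}\{X(x_{ia})-X(x_{ib})\},\qquad y_{ia}=x_{ia}/r,\qquad t_{ii'}=1+|y_{i1}-y_{i'1}|,$$
and $A_i=(2|\Gamma(-\nu)|)^{1/\nu}A(x_{i1})$. Then
$$\operatorname{Var}Z_{iab}=|y_{ia}-y_{ib}|_{A_i}^{2\nu}+O(r^\kappa),\qquad|\mathbb EZ_{iab}|\le Cr^{\kappa/2},\qquad|\operatorname{Cov}(Z_{iab},Z_{i'a'b'})|\le Ct_{ii'}^{-\kappa}.$$
For the last bound, integrate $\nabla_x\nabla_yK$ over the two segments when $t_{ii'}$ is large, and use the Cauchy–Schwarz inequality otherwise.

*Step 3: the power variation.* For $u\in[\nu_-/2,1]$, the function $f(z)=|z|^{2/u}$ is even and twice continuously differentiable, and $f''$ has polynomial growth. So for $Z=Z_{iab}$,
$$\mathbb Ef(Z)=\mathbb Ef(Z-\mathbb EZ)+O(r^\kappa)=e_u|y_{ia}-y_{ib}|_{A_i}^{2\nu/u}+O(r^\kappa),\qquad|\mathbb Ef'(Z)|\le Cr^{\kappa/2},$$
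where $e_u=\mathbb E|N(0,1)|^{2/u}\ge1$.

Let $Z'=Z_{i'a'b'}$ and $v=\operatorname{Cov}(Z,Z')$. Separating the first term of the Hermite expansion gives
$$|\operatorname{Cov}\{f(Z),f(Z')\}|\le|v\,\mathbb Ef'(Z)\,\mathbb Ef'(Z')|+v^2\|f''(Z)\|_2\|f''(Z')\|_2\le Ct_{ii'}^{-2\kappa},$$
because $t_{ii'}\le3/r$. By Step 1, for fixed $i$ the $j$th smallest $t_{ii'}$ is at least $cj^{1/d_*}$. Since $2\kappa\le1$,
$$\sum_{i'}t_{ii'}^{-2\kappa}\le CB^{1-2\kappa/d_*}\log(2B).$$

Write $w=\nu/u$ and
$$\bar S(u)=\frac{e_u}B\sum_i\sum_{a,b}\lambda_{ia}\lambda_{ib}|y_{ia}-y_{ib}|_{A_i}^{2w}.$$
The bias and variance bounds combine to give
$$\|r^{-2w}S(u)-\bar S(u)\|_2\le CB^{-\kappa/d_*}\sqrt{\log(2B)}\le C\Delta^{-3}\eta.\tag{17}$$

*Step 4: the change of sign.* Let $u\in[2\nu/3,1]$ and $u\ne\nu$, so that $w\in[\nu_-,3/2]$ and $w\ne1$. The measure $\lambda_i=\sum_a\lambda_{ia}\delta_{y_{ia}}$ is a filter of order 2. By (4),
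$$\sum_{a,b}\lambda_{ia}\lambda_{ib}|y_{ia}-y_{ib}|_{A_i}^{2w}=\frac{w(w-1)}{\Gamma(2-w)}V_{w,A_i}(\lambda_i).$$
Its support points are at least $1/\Delta$ apart, so $\mathcal E(s)=1$ in (8) for $s<1/(2\Delta)$. Hence $V_{w,A_i}(\lambda_i)\ge c\Delta^{-3}$.

It follows that $\bar S(u)$ has the sign of $\nu-u$ and that $|\bar S(u)|\ge c\Delta^{-3}|\nu-u|$. By (17) and Chebyshev's inequality,
$$\mathbb P\{(\nu-u)S(u)\le0\}\le C\eta^2/(\nu-u)^2.\tag{18}$$

Let $2\eta\le t\le\nu_-/3$. Summing (18) over the grid points above $\nu+t$ gives $\mathbb P(\tilde\nu_n>\nu+t)\le C\eta/t$. Applying (18) at one grid point in $[\nu-t,\nu-t/2]$ gives $\mathbb P(\tilde\nu_n<\nu-t)\le C\eta^2/t^2$. Since $|\tilde\nu_n-\nu|\le1$, integration in $t$ yields
$$\mathbb E|\tilde\nu_n-\nu|\le C\eta\log(2n)\le C\Delta^5B^{-\kappa/d_*}.$$
The same bound is trivial if $\eta>\nu_-/6$. Now use (15). □

## Appendix E: Proofs of Theorems 3 and 4

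### Proof of Theorem 3

In this proof, $C$ does not depend on $c_1$, $L$ or the constant $\sigma$ introduced below. Put $\zeta=(J+1)^2\delta=c_1(2^J/n)^{1/2}$. Take $c_1$ so small that $\delta\le1/8$ and $\nu_1\ge\nu_-$.

We have $1-\epsilon^{2j\delta}\le2\delta J(J+1)\log4$ and $\delta\le\sqrt{8h}$. Hence the angles are well defined, and
$$0\le\vartheta_j\le C\zeta,\qquad h^{-\delta}\le r_J^{-\delta}\le C.\tag{19}$$
There are at most $n2^{j-J}$ steps of level $j$, so the polygon through the sites has length at most $1/4$. Between two steps of the same level $j\ge1$ there is a step of smaller level.

(a) For $0<\nu<1$, the Matérn correlation function has the form
$$M_\nu(s)=F_1(s^2)-a_\nu s^{2\nu}F_2(s^2),\qquad a_\nu=\frac{\Gamma(1-\nu)}{4^\nu\Gamma(1+\nu)},$$
where $F_1,F_2$ are entire, depend continuously on $\nu$ and equal 1 at 0. For a large constant $\sigma$ and $\theta\in\{0,1\}$, define the stationary covariances
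$$K_\theta(x)=\sigma^2M_{\nu_\theta}(\omega_\theta|x|_{Q_\theta}),\qquad\omega_\theta=(2a_{\nu_\theta}\sigma^2)^{-1/(2\nu_\theta)}.$$
Then
$$K_\theta=\sigma^2-\tfrac12f_\theta+\tilde K_\theta,\qquad f_\theta(x)=|x|_{Q_\theta}^{2\nu_\theta}.$$
The function $\tilde K_\theta$ is twice continuously differentiable and vanishes, with its gradient, at 0. On $|x|\le4$ its Hessian is bounded by $C\sigma^2\omega_\theta^2\le C\sigma^{-2}$, since $\nu_\theta\le1/2$.

By (2), Condition 1 holds with $A=(2|\Gamma(-\nu_\theta)|)^{-1/\nu_\theta}Q_\theta$. Indeed, $\rho$ is then a smooth function plus a smooth multiple of $|x-y|_{Q_\theta}^{2\nu_\theta+2}$. By (19), the required $L$ depends only on $d$ and $\sigma$.

Parametrize the polygon by arc length as $P(t)$. Let $I_i$ be the parameter interval of step $i$, of length $|I_i|=r_{j(i)}$. The observations are equivalent to
$$Y_0=X(x_1)/\sigma,\qquad Y_i=|I_i|^{-1/2}\{X(x_{i+1})-X(x_i)\},\quad1\le i<n.$$
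Let $\Sigma_\theta$ be the covariance matrix of this vector. We show that it is close to the identity in Frobenius norm for both values of $\theta$.

First, $\operatorname{Var}Y_0=1$. Since $|\nabla K_\theta(x)|\le C|x|^{-\delta}$ and $|P(t)|\ge t/2$, (19) gives $|\operatorname{Cov}(Y_0,Y_i)|\le C\sigma^{-1}|I_i|^{1/2}$. The term $\tilde K_\theta$ contributes at most $C\sigma^{-2}(|I_i||I_{i'}|)^{1/2}$ to $\operatorname{Cov}(Y_i,Y_{i'})$. The squares of all these quantities sum to at most $C\sigma^{-2}$.

It remains to study the contribution $\Xi_{ii'}$ of $-f_\theta/2$ to $\operatorname{Cov}(Y_i,Y_{i'})$, for $i,i'\ge1$. By (6), $\Xi_{ii}=1$.

The function $f_\theta$ is homogeneous of degree $2\nu_\theta\in[1-\delta,1]$. For $0<|x|\le1$, its Hessian has norm at most $C|x|^{-1-\delta}$, and its second derivative in the radial direction is $O(\delta|x|^{-1-\delta})$. For $s>t$, the vectors $\dot P(s)$, $\dot P(t)$ and $P(s)-P(t)$ make angles at most $C\zeta$ with one another. Therefore
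$$|\Xi_{ii'}|\le\frac{C\zeta}{(|I_i||I_{i'}|)^{1/2}}\int_{I_i}\int_{I_{i'}}|s-t|^{-1-\delta}ds\,dt,\qquad i\ne i'.\tag{20}$$

Fix a step $i$ of level $j$. Let $i'$ be the $p$th step of level $l\le j$ on one side of $i$. By (19), $|s-t|^{-\delta}\le C$ when $|s-t|\ge r_J$.

*Case 1: $l=j\ge1$.* The intervals are at least $pr_{j-1}$ apart, so $|\Xi_{ii'}|\le C\zeta\epsilon/p$.

*Case 2: $l<j$, or $l=j=0$.* If $p\ge2$, the intervals are at least $(p-1)r_l$ apart, so $|\Xi_{ii'}|\le C\zeta(r_j/r_l)^{1/2}/p$. If $p=1$, the integral in (20) is at most
$$\int_0^{r_j}\!\!\int_0^{r_l}(s+t)^{-1-\delta}dt\,ds\le\int_0^{r_j}s^{-1/4}ds\int_0^{r_l}t^{-3/4-\delta}dt\le Cr_j^{3/4}r_l^{1/4}.$$
For every $p$, then, $|\Xi_{ii'}|\le C\zeta\epsilon^{(j-l)/4}/p$.

The sum of $\Xi_{ii'}^2$ over all such $i'$ is at most $C\zeta^2\epsilon^{1/2}$ if $j\ge1$, and at most $C\zeta^2$ if $j=0$. There are at most $n2^{-J}$ steps of level 0, and $\epsilon^{1/2}\le2^{-J}$. By symmetry,
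$$\|\Sigma_\theta-I\|_F^2\le C\zeta^2n2^{-J}+C\sigma^{-2}=C(c_1^2+\sigma^{-2}).$$

Choose $\sigma$ and $c_1$ so that this is at most $1/16$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/4$, the Kullback–Leibler divergence of $N(0,\Sigma_\theta)$ from $N(0,I)$ is at most $1/32$. By Pinsker's inequality, each of the two laws is within total variation distance $1/8$ of $N(0,I)$. This proves (a).

(b) If $J=0$, the sites lie on a straight segment. Otherwise write $x_i=(t_i,y_i,0,\ldots,0)$, let $\chi(v)=3v^2-2v^3$, and define
$$\varphi(t)=y_i+(y_{i+1}-y_i)\,\chi\Big(\frac{t-t_i}{t_{i+1}-t_i}\Big),\qquad t_i\le t\le t_{i+1}.$$
By (19), $|\varphi'|\le C\zeta$, and $\varphi'$ is Lipschitz with constant $C\zeta/r_J$. The graph of $\varphi$ contains the sites and has length at most 1. Its arc length parametrization satisfies
$$|\dot\gamma(s)-\dot\gamma(t)|\le C\zeta\min(1,|s-t|/r_J)\le C\zeta r_J^{-\alpha}|s-t|^\alpha.$$
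Since $r_J^{-1}\le8n4^{J(J+1)}$, (7) gives $\zeta r_J^{-\alpha}\le8c_1$. So Condition 2 holds when $c_1$ is small. □

### Proof of Theorem 4

*Lower bounds.* Two laws within total variation distance $1/4$ force every estimator to have risk at least $\frac38|\nu_0-\nu_1|$ under one of them. This is Le Cam's two-point bound [17, Chapter 2]. By Theorem 3(a), the minimax risk for the design (5) is therefore at least
$$c\,(J+1)^{-2}\,2^{J/2}\,n^{-1/2}.$$
For (a), take $J=0$. For (b), take $J=\lfloor a\sqrt{\log n}\rfloor$ with $0<\alpha a^2\log4<1/2-\alpha$. Then (7) holds for large $n$. For (c), take $J=\lfloor\log_2n\rfloor$, for which (7) holds with $\alpha=0$.

*Upper bounds.* Part (a) follows from Theorem 1.

For (b), consider the blocks of Section 3.2. If $h_n\le n^{-1/(2\alpha)}$, Theorem 1 gives risk $O(n^{-1/2})$. Otherwise at least $cn$ blocks have diameter greater than $n^{-1/(2\alpha)}$. By (3), their first sites are at mutual distances at least $q=n^{-1/(2\alpha)}/2$. Apply Theorem 2 to these sites, with $d_*=1$ and $\kappa=1/2$.

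For (c), let $q=\exp(-c_0\log^2n)$. If the sites are at mutual distances at least $q$, Theorem 2 gives risk at most $Cn^{-\kappa/d+C\sqrt{c_0}}$. For small $c_0$, this is $O\{(\log n)^{-2}\}$.

Otherwise two sites $x,y$ are at distance $s<q$. By (16), $s^{-\nu}\{X(x)-X(y)\}$ is normal, with bounded mean and with variance bounded away from 0 and $\infty$. Hence
$$\mathbb E\Big|\frac{\log|X(x)-X(y)|}{\log s}-\nu\Big|\le\frac C{\log(1/s)}\le\frac C{c_0\log^2n}.$$
In both (b) and (c), the choice between the two estimators does not involve the observed values. □
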